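\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newtheorem{Assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tnu}{\widetilde{\nu}}
\newcommand{\oU}{\overline{U}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cq}{\check{q}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hg}{\widehat{g}}

\begin{document}
\title{\Large\bf The Sharp Trade-off between Task Utility and\\ Worst-Case Utility of Synthetic Data}
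\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic data are released before the downstream task is known. They should serve any given task about as well as the real sample, and they should not badly mislead any task. Xu, Sun and Cheng address the second goal: for $s$-smooth classification problems on $[0,1]^p$, they bound the worst-case utility loss by $n^{-s/(2s+p)}$, up to logarithms. This paper determines how far that guarantee can be improved towards the first goal. We require that choosing between two fixed classifiers on synthetic data cost $O(n^{-\rho})$ in real risk, where the real sample has $\rho=1/2$, and we find the smallest worst-case loss compatible with this requirement. It is polynomially small for $\rho<s/p$, at a rate that we identify including the logarithm, and it has order $\log\log n/\log n$ at $\rho=s/p<1/2$. Beyond $s/p$ it does not vanish. Put $\rho_k=ks/(2s+(k-1)p)$, and suppose that the feature density is no smoother than the regression function. For $k\ge2$ and $\rho_{k+1}<\rho\le\rho_k$, the optimal limiting worst-case loss is exactly $1/(k-1)$, and the optimal limiting total variation error is exactly $1/k$. Thus, when $s\le p/2$, matching the real sample on every fixed task rules out consistent approximation of the real distribution. The lower bounds cover all generators and use only how the synthetic data rank classifiers.
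\end{abstract}

\section{Introduction}

Hospitals, banks and organizers of competitions release synthetic records so that others can train and compare models without the real ones \citep{jordon2018,jordon2022}. The data holder seldom knows which models will be tried. For this reason, \citet{xu2023} introduced the \emph{worst-case utility} $\oU$: the largest increase in real classification risk, over all model classes, caused by training on the synthetic distribution instead of the real one. Smaller values are better. Suppose that the feature density and the regression function on $[0,1]^p$ have smoothness $\alpha$ and $\beta$. Their Theorem 4 analyzes a generator trained on $n$ observations and obtains, up to logarithms,
\[
\E\,\oU\lesssim n^{-\rho_\star},\qquad \rho_\star=\frac{s}{2s+p},\qquad s=\min\{\alpha,\beta\}.
\]

This bound gives the same rate for every task, however simple. A user who only wants to choose between two given classifiers loses at most $n^{-1/2}$ with the real sample, which in high dimension is far less than $n^{-\rho_\star}$. Two questions follow.
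\begin{description}
\item[Question 1:] Can a generator do better on each fixed task while keeping a small worst-case utility?
\item[Question 2:] How close to the real distribution can such a generator be?
\end{description}

To answer them, we say that a generator has \emph{resolution $\rho$} if choosing between any two fixed classifiers on its output costs $O(n^{-\rho})$ in expected real risk. For every $\rho\in(\rho_\star,1/2]$ we prove a lower bound for all generators of resolution $\rho$ (Theorems \ref{T:rate} and \ref{T:stair}) and construct generators that match it (Theorem \ref{T:upper}). Table \ref{Tab} gives the result. When $s<p/2$, it involves the thresholds
\begin{equation}\label{rhok}
\rho_k=\frac{ks}{2s+(k-1)p},\qquad \frac12=\rho_1>\rho_2>\rho_3>\cdots\longrightarrow\frac sp .
\end{equation}

\begin{table}[ht]
\centering
\caption{The best performance at resolution $\rho\in(\rho_\star,1/2]$. The first three rows are exact orders. The last two are exact limits for $s<p/2$ and $\alpha\le\beta$; for $\beta<\alpha$ they hold up to absolute constants.}\label{Tab}
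\begin{tabular}{lcc}
\toprule
Resolution & Worst-case utility & Total variation error\\
\midrule
$\rho<\min\{s/p,1/2\}$ & $n^{-(1-\rho p/s)/2}/\sqrt{\log n}$ & same order\\
$\rho=1/2\le s/p$ & $n^{-(2s-p)/(4s)}$ & same order\\
$\rho=s/p<1/2$ & $\log\log n/\log n$ & same order\\
\midrule
$\rho_{k+1}<\rho\le\rho_k$, $k\ge3$ & $1/(k-1)$ & $1/k$\\
$\rho_3<\rho\le1/2$ & $1$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

There are three main findings. First, no generator that keeps the worst-case rate of \citet{xu2023} can improve on that rate, by any power of $n$, for all fixed two-model tasks. If $s<p/2$ and $\alpha\le\beta$, matching the real sample on those tasks drives the worst-case utility to $1$, its largest possible value. Second, \citet{xu2023} show that distribution approximation is not necessary for good downstream performance. At resolution above $s/p$ the two are incompatible, and the size of the conflict moves in discrete steps. Third, the optimal generators are nonlinear. For $\rho<1/2$ they add a small, highly concentrated correction to a smooth estimate. This gains a factor $\sqrt{\log n}$ over the usual bound for undersmoothing, and it still works when almost every cell of the smoothing grid is empty.

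\subsection{Related Works}

Agreement of model rankings was proposed as a measure of synthetic data quality by \citet{jordon2018}. We use the framework of \citet{xu2023}, who prove upper bounds and sufficient conditions. \citet{odunlami2026} show that rich classes can fail when a given synthetic distribution misses part of the real one. Our lower bounds concern the best possible choice of that distribution.

The closest statistical problem is the plug-in property of \citet{bickel2003}. They show that a rate-optimal estimator cannot also be efficient for the expectations of all bounded functions, although it can be for smaller families. Related work treats undersmoothing for particular functionals \citep{goldstein1992} and lower bounds for bias against variance or pointwise mean absolute deviation \citep{derumigny2023a,derumigny2023b}. Corollary \ref{C:density} sharpens the Bickel--Ritov incompatibility to the whole trade-off curve in total variation.

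The closest result to the last rows of Table \ref{Tab} is the coincidence staircase of \citet[Theorem 2]{bi2026}. They consider $M$ cells with probabilities $(1\pm\tau)/M$ and study the bias of the output law averaged over training sets. If $\tau^2n^k/M^{k-1}\to\infty$ and $n^{k+1}/M^k\to0$, so that no cell holds $k+1$ observations, bias $o(\tau)$ requires mass $1/k$ on occupied cells, and this is sharp. The role of $k$-fold collisions, the value $1/k$ and the use of a posterior test are therefore already in their work. In our problem $M\asymp n^{\rho p/s}$ and $\tau\asymp n^{-\rho}$, and their conditions become $(k+1)s/(kp)<\rho<\rho_k$. This interval is empty for all but finitely many $k$, and for every $k$ when $p\le4s$.

Our criterion concerns the released distribution itself, and we locate every step, including its endpoint. To do so we show that $(k+1)$-fold collisions remain useless even when polynomially many occur. We also assume nothing about bias, attain the bounds for an unknown density of any integer smoothness, and find the sharp rates below the staircase. Correlating an output with hidden random signs, as both papers do, is the idea of fingerprinting \citep{bun2014,dwork2015}.

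\subsection{Paper Organization}

Section \ref{S:pre} fixes notation, and Section \ref{S:frame} defines resolution and gives two examples. Section \ref{S:low} states the lower bounds. Section \ref{S:up} presents the matching generators and the consequences. The Appendix proves the lemmas, theorems and corollaries, in that order.

\section{Preliminaries}\label{S:pre}

Let $\X=[0,1]^p$. A \emph{grid} is a partition of $\X$ into congruent cubes. We write $x^\pm=\max\{\pm x,0\}$ and $\|q\|_{C^s}=\max_{|\gamma|\le s}\|D^\gamma q\|_\infty$. For a finite signed measure $\nu$, let $\nu(h)=\int h\,d\nu$ and $\|\nu\|=|\nu|(\X)$, and let $\TV(\nu,\nu')=\frac12\|\nu-\nu'\|$. The same notation is used on $\X\times\{-1,1\}$. Constants, including those in $\lesssim$, do not depend on $n$, on the real distribution or on the task. Asymptotic inequalities are asserted for large $n$. Expectations of suprema are outer expectations where necessary.

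The real dataset consists of $n$ independent draws from a law $\PP$ on $\X\times\{-1,1\}$, with feature density $P_X$ and regression function $\eta(x)=\PP(Y=1\mid X=x)$. A measurable classifier $f:\X\to\{-1,1\}$ has risk $R(f)=\PP(f(X)\ne Y)$. The Bayes classifier $f^\star$ equals $1$ exactly where $\eta\ge1/2$.

\begin{Assumption}[Smoothness]\label{A}
For fixed integers $\alpha,\beta\ge1$ and a radius $r>1$, we have $\|P_X\|_{C^\alpha}\le r$ and $\|\eta\|_{C^\beta}\le r$.
\end{Assumption}

Let $\cP$ be the set of these laws. Assumption \ref{A} is the bounded-derivative form of Assumption 3 of \citet{xu2023}, which asks for square-integrable derivatives. Our lower bounds therefore apply to their class too; see Corollary \ref{C:sobolev}.

\section{Data Synthesis for Fixed Downstream Tasks}\label{S:frame}

A \emph{generator} is a sequence, indexed by $n$, of randomized maps from the real dataset to a probability distribution $\tP$ on $\X\times\{-1,1\}$. It may be computationally unbounded, and $\tP$ may be the empirical distribution of a finite synthetic dataset. Let $\tR$ be the risk under $\tP$. For a class $\F$ of classifiers, define
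\[
U(\F)=\sup\big\{R(g)-R(f):\ f,g\in\F,\ \tR(g)\le\tR(f)\big\},\qquad \oU=\sup_\F U(\F).
\]
Thus $U(\F)$ is the largest real gap in $\F$ that the synthetic data fail to detect. It bounds the utility metric $R(\widetilde f^\star_\F)-R(f^\star_\F)$ of \citet{xu2023}, in which $\widetilde f^\star_\F$ and $f^\star_\F$ minimize $\tR$ and $R$ over $\F$. The two agree when $|\F|=2$ and ties are resolved unfavorably. Hence $\oU$ is their worst-case utility. We evaluate a generator by
\[
\cU_n=\sup_{\PP\in\cP}\E\,\oU,\qquad \cT_n=\sup_{\PP\in\cP}\E\,\TV(\PP,\tP).
\]
Since $|R(f)-\tR(f)|\le\TV(\PP,\tP)$, we have $\cU_n\le2\cT_n$.

\begin{definition}[Resolution]\label{D}
A generator has resolution $\rho\in(0,1/2]$ if
\[
\sup_{\PP\in\cP}\ \sup_{f,g}\ \E\,U(\{f,g\})=O(n^{-\rho}).
\]
\end{definition}

Definition \ref{D} and $\cU_n$ differ only in the order of the supremum and the expectation. In Definition \ref{D} the two models may depend on $\PP$, as they would if they had been fitted to other data, but they are fixed before the sample is drawn. In $\cU_n$ they may also depend on the release.

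\begin{example}[The real sample]
Let $\tP$ be the empirical distribution $\PP_n$. The empirical version of $R(g)-R(f)$ has variance at most $1/n$, so $\E\,U(\{f,g\})\le n^{-1/2}$. However, the classifier that equals $f^\star$ on the training features and $-f^\star$ elsewhere shows that $\oU\ge1-2R(f^\star)$.
\end{example}

\begin{example}[Dilution]\label{Ex}
Let $\mathbb Q$ draw features from a density estimator that is uniformly consistent in total variation, and labels from a fair coin. Put $\tP=(1-1/n)\mathbb Q+\PP_n/n$. Every classifier has risk $1/2$ under $\mathbb Q$, so $\tP$ ranks classifiers exactly as $\PP_n$ does. This generator has resolution $1/2$ and $\cT_n\le1/2+o(1)$.
\end{example}

In Example \ref{Ex} the labels are almost pure noise. Good resolution therefore does not make $\tR(f)$ an accurate estimate of $R(f)$, and lower bounds that assume small bias do not apply.

\section{Lower Bounds for the Worst-Case Utility}\label{S:low}

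\subsection{From Model Comparison to Linear Tests}

Define measures on $\X$ by
\[
\nu(B)=\int_{x\in B}yf^\star(x)\,d\PP,\qquad \tnu(B)=\int_{x\in B}yf^\star(x)\,d\tP .
\]
The first has density $|2\eta-1|P_X$, and the second is signed. For $h:\X\to\{-1,0,1\}$, let $g$ be $f^\star$ flipped on $\{h=1\}$ and let $f$ be $f^\star$ flipped on $\{h=-1\}$. Then
\begin{equation}\label{flip}
R(g)-R(f)=\nu(h),\qquad \tR(g)-\tR(f)=\tnu(h),
\end{equation}
and both classifiers have excess risk at most $\nu(|h|)$. Fix any $\omega\in(0,1]$. Resolution $\rho$ implies that, for some $b=O(n^{-\rho})$,
\begin{equation}\label{star}
\nu(h)\Pr\big(\tnu(h)\le0\big)\le b\quad\text{for all }h:\X\to\{-1,0,1\}\text{ with }\nu(|h|)\le\omega .
\end{equation}

\begin{lemma}\label{L:round}
Let $\nu\ge0$ have a bounded density and mass at most $1$. Let $\tnu$ be any random finite signed measure satisfying \eqref{star}. If $u:\X\to[-1,1]$ is constant on the cubes of a grid and $\nu(u)>0$, then
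\[
\Pr\big(\tnu(u)\le0\big)\le\frac{128\,b}{\omega^2\,\nu(u)} .
\]
\end{lemma}

\begin{lemma}\label{L:dual}
For every grid $(Q_j)$, we have $\oU\ge\inf_{\lambda\ge0}\sum_j|\nu(Q_j)-\lambda\tnu(Q_j)|$.
\end{lemma}

Lemma \ref{L:round} extends comparisons to real-valued tests, with no moment or regularity condition on the output. Lemma \ref{L:dual} is an application of linear programming duality. Its free factor $\lambda$ accounts for dilution.

\subsection{Rates and a Staircase}

For $\rho_\star<\rho\le\min\{s/p,1/2\}$, define
\[
\cE_n(\rho)=\begin{cases}
n^{-(1-\rho p/s)/2}/\sqrt{\log n},&\rho<\min\{s/p,1/2\},\\
n^{-(1-\rho p/s)/2},&\rho=1/2\le s/p,\\
\log\log n/\log n,&\rho=s/p<1/2.
\end{cases}
\]

\begin{theorem}\label{T:rate}
Let $\rho_\star<\rho\le\min\{s/p,1/2\}$. Every generator of resolution $\rho$ satisfies $2\cT_n\ge\cU_n\gtrsim\cE_n(\rho)$.
\end{theorem}

The constant in Theorem \ref{T:rate} may depend on the constant in Definition \ref{D}. The exponent equals $\rho_\star-(\rho-\rho_\star)p/(2s)$. Each unit gained in the exponent for fixed tasks therefore costs $p/(2s)$ units in the worst case, until nothing is left at $\rho=s/p$.

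\begin{theorem}[Staircase Lower Bound]\label{T:stair}
Let $s<p/2$, let $k\ge2$ be an integer, and let $\rho_{k+1}<\rho\le1/2$. Consider any generator of resolution $\rho$.
\begin{itemize}
\item[(1)] If $\alpha\le\beta$, then $\liminf_n\cU_n\ge1/(k-1)$ and $\liminf_n\cT_n\ge1/k$.
\item[(2)] More generally, let $\alpha\le\beta$ and let $\PP^0\in\cP$ have $\|P^0_X\|_{C^\alpha}<r$ and Bayes risk $R^\star<1/2$. Restrict the suprema in $\cU_n$ and $\cT_n$ to laws that have the regression function of $\PP^0$ and lie within total variation distance $n^{-\rho}\log n$ of it. Then
\[
\liminf_n\cU_n\ge\frac{1-2R^\star}{k-1},\qquad \liminf_n\cT_n\ge\frac1k-R^\star .
\]
\item[(3)] If $\beta<\alpha$, then $\liminf_n\cU_n\ge1/(12k)$.
\end{itemize}
\end{theorem}

Part (2) shows that the obstruction is present near every such $\PP^0$, even if the regression function is known. Low label noise does not remove it, because the hard laws in Theorem \ref{T:rate} and in parts (1) and (3) have $|\eta-1/2|\ge1/5$. Nearly correct model specification does not remove it either. The proofs use only \eqref{star}, so both theorems hold if Definition \ref{D} is imposed only on classifiers within a fixed, arbitrarily small $\omega$ of the Bayes risk.

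The thresholds can be understood as follows. To reach resolution $\rho$, the output must respond to the density on cubes of side about $n^{-\rho/s}$, and when $\rho>s/p$ almost all of these are empty. A cube with $k$ observations carries $k$ times the evidence of a cube with one, so a mass of $1/k$ on such cubes gives the required response. But this mass must be spread over at least about $n^{2\rho}$ cubes, or its fluctuations would spoil random comparisons. There are about $n^{k-(k-1)\rho p/s}$ cubes with $k$ observations, which is enough exactly when $\rho\le\rho_k$.

\section{Optimal Generation of Synthetic Data}\label{S:up}

\subsection{Three Generators}

Let $q_1=\eta P_X$ and $q_{-1}=(1-\eta)P_X$. Given possibly signed estimates $\cq_1$ and $\cq_{-1}$, we release the law with joint density
\begin{equation}\label{release}
(x,y)\longmapsto\frac{\cq_y^{\,+}(x)+\cq_{-y}^{\,-}(x)}{Z},\qquad Z=\|\cq_1\|_1+\|\cq_{-1}\|_1 .
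\end{equation}
Negative mass is thus moved to the opposite label. If $Z=0$, we release the uniform law.

Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $N$ observations. On the exponentially unlikely event $N>n$, the output is arbitrary. Up to that event, the kept features with label $y$ form a Poisson process with intensity $nq/2$, where $q=q_y$. We describe three estimates of $q$ from this process.

Let $1/H=\lceil n^{\rho/s}\rceil$. Let $\Pi_H$, with kernel $\Pi_H(x,x')$, be the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each cube of the grid of side $H$.

\medskip\noindent\textbf{Projection} ($\rho=1/2\le s/p$). Put $\cq(x)=\frac2n\sum_X\Pi_H(x,X)$, summing over the process.

\medskip
For the other two estimates, split the process at random into two processes with intensity $nq/4$. The first gives the pilot estimate $\hq=\big(\frac4n\sum_X\Pi_{H_0}(\cdot,X)\big)^+$, where $1/H_0=\lceil n^{1/(2s+p)}\rceil$. The second is used as follows.

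\medskip\noindent\textbf{Tilting} ($\rho<\min\{s/p,1/2\}$). Let $t=c\sqrt{nH^p\log n}$ for a small constant $c$. For a large constant $L$, define $a_0,\dots,a_L$ by $\sum_la_lx^l=\sum_{i=1}^L(-1)^{i-1}(x-1)^i/i$. Put
\[
\cq=\hq+\frac1t\sum_{l=0}^La_lW_l,\qquad W_l(x)=e^{-lt\hq(x)}\prod_X\Big(1+\frac{4lt}{n}\Pi_H(x,X)\Big).
\]

\noindent\textbf{Collisions} ($s/p\le\rho\le\rho_2$ and $s<p/2$). Take an integer $k\ge2$ and $\epsilon\in(0,1]$, and let $J=\lceil k/\epsilon^2\rceil$. Let $\mathsf M$ average functions over the cubes of side $H/J$, and put $\Gamma=\mathsf M+(I-\mathsf M)\Pi_H$. Split the second process at random into $k$ blocks. With $\hg=\hq+\epsilon$, put
\[
G_l(x)=\epsilon+\frac{4k}{n}\sum_{X\in\text{block }l}\Gamma(x,X),\qquad W=\hg^{\,1-k}\prod_{l=1}^kG_l,\qquad \cq=\Big(1-\frac1k\Big)\hg+\frac Wk-\epsilon .
\]
This is one Newton step towards the $k$th root of $\prod_lG_l$. The kernel $\Gamma$ has approximation order $s$, but its negative part has mass only $O(1/J)$. That property preserves the exact constant when $s>1$.

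\begin{lemma}\label{L:est}
Let $q\ge0$ range over a bounded set in $C^s$. In each case below, the parameters can be chosen so that, for an event $\Omega$ with $\Pr(\Omega^c)=O(n^{-2})$ and every class $\F$ of VC dimension at most $v$, where $v\ge1$,
\begin{equation}\label{plug}
\E\Big[1_\Omega\sup_{f\in\F}\Big|\int f(\cq-q)\Big|\Big]\lesssim\sqrt v\,n^{-\rho}.
\end{equation}
\begin{itemize}
\item[(1)] If $\rho_\star<\rho\le\min\{s/p,1/2\}$, then in addition $\E[1_\Omega\|\cq-q\|_1]\lesssim\cE_n(\rho)$.
\item[(2)] If $s<p/2$, $s/p<\rho\le\rho_k$, and $k\ge2$ and $\epsilon$ are fixed, then in addition
\[
\E\big[1_\Omega\|\cq-(1-1/k)q\|_1\big]\le\frac1k\int q+C\epsilon,
\]
where $C$ does not depend on $\epsilon$.
\end{itemize}
\end{lemma}

\begin{theorem}[Matching Generators]\label{T:upper}
\leavevmode
\begin{itemize}
\item[(1)] If $\rho_\star<\rho\le\min\{s/p,1/2\}$, some generator of resolution $\rho$ has $\cU_n\le2\cT_n\lesssim\cE_n(\rho)$.
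\item[(2)] If $s<p/2$, $k\ge2$ and $s/p<\rho\le\rho_k$, then for every $\epsilon>0$ some generator of resolution $\rho$ has
\[
\limsup_n\cU_n\le\frac1{k-1}+\epsilon,\qquad\limsup_n\cT_n\le\frac1k+\epsilon .
\]
\end{itemize}
These generators satisfy $\sup_{\PP\in\cP}\E\,U(\F)\lesssim\sqrt v\,n^{-\rho}$ for every $v\ge1$ and every class $\F$ of VC dimension at most $v$.
\end{theorem}

The lower bounds need only tasks with two models, whereas the generators in Theorem \ref{T:upper} serve every VC class without knowing it.

\subsection{Consequences}

\begin{corollary}\label{C:front}
Let $\rho_\star<\rho\le1/2$.
\begin{itemize}
\item[(1)] No generator of resolution $\rho$ has $\cU_n\le n^{-\rho_\star+o(1)}$.
\item[(2)] A generator of resolution $\rho$ with $\cU_n\to0$ exists if and only if $\rho<s/p$ or $\rho=s/p<1/2$. The same holds for $\cT_n$.
\item[(3)] Let $\alpha\le\beta$ and $\rho>s/p$, and let $k$ be the least integer with $k\ge2$ and $\rho>\rho_{k+1}$. With infima over generators of resolution $\rho$,
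\[
\inf\ \limsup_n\cU_n=\frac1{k-1},\qquad\inf\ \limsup_n\cT_n=\frac1k .
\]
\end{itemize}
\end{corollary}

\begin{example}
Let $\alpha=\beta=1$ and $p=4$, so that $\rho_\star=1/6$. The worst-case utility can vanish if and only if $\rho\le1/4$. Its optimal limit is $1/3$ on $(5/18,2/7]$, it is $1/2$ on $(2/7,3/10]$, and it is $1$ on $(3/10,1/2]$.
\end{example}

\begin{corollary}\label{C:sobolev}
Replace $\cP$ by the class with $\|P_X\|_{W^{\alpha,2}}\le r'$ and $\|\eta\|_{W^{\beta,2}}\le r'$, where $r'$ is large enough for this class to contain $\cP$. Theorems \ref{T:rate} and \ref{T:stair} remain true. If $\rho_\star<\rho<s/p$ and $\rho\le1/2$, the projection generator has resolution $\rho$ and $\cT_n\lesssim n^{-(1-\rho p/s)/2}$.
\end{corollary}

On the Sobolev class of \citet{xu2023}, the polynomial part of the trade-off is thus determined within a factor $\sqrt{\log n}$. We do not prove that the staircase is attained on that larger class. We also leave open the exact heights of the steps when $\beta<\alpha$.

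The next result locates the error. It is a form of data copying \citep{meehan2020}, and it is informative for finite synthetic datasets too. It is the analogue for resolution of the novelty bound of \citet{bi2026}.

\begin{corollary}\label{C:copy}
Let $\alpha\le\beta$, $s<p/2$, $k\ge1$ and $\rho_{k+1}<\rho\le1/2$. Let $\mathcal N$ be the set of points within sup-norm distance $n^{-\rho/s}\log n$ of a training feature. Its real probability tends to zero. For every generator of resolution $\rho$, every $\epsilon>0$ and all large $n$, there is $\PP\in\cP$ under which, with probability at least $1-\epsilon$,
\[
\tP(X\in\mathcal N)\ge\frac{1-2\tR(f^\star)}{k}-\epsilon .
\]
\end{corollary}

Finally, we return to the problem of \citet{bickel2003}, which has no labels.

\begin{corollary}\label{C:density}
Consider estimators $\widehat\PP$, with values in the finite signed measures, of a law $\PP$ on $\X$ whose density satisfies $\|q\|_{C^s}\le r$. Require that $\sup_\PP\sup_B\E|\widehat\PP(B)-\PP(B)|=O(n^{-\rho})$, where $B$ ranges over the Borel sets. If $\rho_\star<\rho\le\min\{s/p,1/2\}$, the optimal order of $\sup_\PP\E\,\TV(\widehat\PP,\PP)$ is $\cE_n(\rho)$. If $s<p/2$ and $\rho_{k+1}<\rho\le\rho_k$ with $k\ge1$, the infimum of its limit superior is $1/k$.
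\end{corollary}

\appendix

\section{Proof of Lemmas}

This appendix proves Lemmas \ref{L:round}--\ref{L:est}. It then constructs the hard distributions and proves Lemma \ref{L:key}, on which all the lower bounds rest.

\medskip\noindent\textbf{Proof of Lemma \ref{L:round}.} Refine the grid into cubes $Q_i'$, and let $u_i$ be the value of $u$ on $Q_i'$. Independently of $\tnu$, draw independent $h_i\in\{-1,0,1\}$ with $\Pr(h_i=\pm1)=\omega(1\pm u_i)/4$, and let $h=h_i$ on $Q_i'$. Then
\[
\tnu(h)=\tfrac\omega2\tnu(u)+\xi,\qquad \xi=\sum_i(h_i-\E h_i)\tnu(Q_i').
\]
Condition on $\tnu$. Since $\mathrm{Var}(h_i)\ge\omega/4$ and $|h_i-\E h_i|\le2$, each summand has fourth moment at most $16/\omega$ times its squared variance. As $16/\omega\ge3$, it follows that $\E\xi^4\le(16/\omega)(\E\xi^2)^2$. H\"older's inequality and the Cauchy--Schwarz inequality give
\[
\tfrac{\sqrt\omega}{8}(\E\xi^2)^{1/2}\le\tfrac12\E|\xi|=\E\xi^-\le\big(\E\xi^2\Pr(\xi\le0)\big)^{1/2}.
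\]
Thus $\Pr(\xi\le0)\ge\omega/64$, which is also true if $\xi$ vanishes identically. Removing the conditioning,
\[
\Pr(\tnu(h)\le0)\ge\tfrac{\omega}{64}\Pr(\tnu(u)\le0).
\]
As the mesh tends to zero, $\nu(h)\to\omega\nu(u)/2$ and $\nu(|h|)\to\omega\nu(\X)/2<\omega$ in probability. By \eqref{star}, applied conditionally on $h$, the left side has limit superior at most $2b/(\omega\nu(u))$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{L:dual}.} Refine the grid, and let $\nu_i$ and $z_i$ be the masses of the small cubes under $\nu$ and $\tnu$. By linear programming duality,
\[
\max\Big\{\sum_ih_i\nu_i:\ |h_i|\le1,\ \sum_ih_iz_i\le0\Big\}=\min_{\lambda\ge0}\sum_i|\nu_i-\lambda z_i| .
\]
By the triangle inequality, the right side is at least the infimum in the lemma. An optimal vertex has at most one coordinate outside $\{-1,1\}$. Move it to an endpoint that does not increase $\sum_ih_iz_i$. The objective falls by at most $2\max_i\nu_i$. Now apply \eqref{flip} and let the mesh tend to zero. \qed

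\medskip\noindent\textbf{Proof of Lemma \ref{L:est}.} The kernel $\Pi_H(x,x')$ vanishes unless $x$ and $x'$ lie in the same cube. Within a cube, scaling and Taylor's theorem give
\begin{equation}\label{proj}
|\Pi_H(x,x')|\le CH^{-p},\qquad|\nabla_x\Pi_H(x,x')|\le CH^{-p-1},\qquad\|\Pi_Hq-q\|_\infty\le CH^s\le Cn^{-\rho}.
\end{equation}
For a Poisson process with intensity $\Lambda$ and a bounded function $\phi$, we have $\E\prod_X(1+\phi(X))=\exp\int\phi\Lambda$, and the $i$th cumulant of $\sum_X\phi(X)$ is $\int\phi^i\Lambda$.

Before its positive part is taken, the pilot has pointwise bias and standard deviation $O(n^{-\rho_\star})$. Taking the positive part only reduces the error, so $\E\|\hq-q\|_2^2\lesssim n^{-2\rho_\star}$. Put $\gamma_n=n^{-\rho_\star}\log n$ and $\Omega=\{\|\hq-q\|_\infty\le\gamma_n\}$. Bernstein's inequality for the polynomial coefficients in each cube, with a union bound, gives $\Pr(\Omega^c)=O(n^{-2})$. Below, $\E'$ and $\mathrm{Var}'$ are conditional on a pilot in $\Omega$. For the projection estimate there is no conditioning and $\Omega$ is the sure event.

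\smallskip\noindent\textbf{Step 1: Reduction to bias and variance.} We claim that \eqref{plug} follows from
\begin{equation}\label{bv}
\E\big[1_\Omega\|\E'\cq-q\|_1\big]\lesssim n^{-\rho},\qquad H^p\sup_x\mathrm{Var}'\,\cq(x)\lesssim n^{-2\rho}.
\end{equation}
Given the pilot, the restrictions of $D=\cq-\E'\cq$ to the cubes $Q_j$ of side $H$ are independent and centered. Take independent random signs $\sigma_j$ and independent uniform points $\xi_j\in Q_j$. Symmetrization and Jensen's inequality give
\[
\E'\sup_{f\in\F}\Big|\int fD\Big|\le2\,\E'\sup_{f\in\F}\Big|\sum_j\sigma_jH^pD(\xi_j)f(\xi_j)\Big| .
\]
For fixed points $x_j$ and weights $b_j$, the VC covering bound and Dudley's inequality give $\E\sup_f|\sum_j\sigma_jb_jf(x_j)|\le C(v\sum_jb_j^2)^{1/2}$ \citep[Theorem 2.6.7 and Corollary 2.2.8]{vdv1996}. There are $H^{-p}$ cubes, so the last display is at most $C(vH^p\sup_x\mathrm{Var}'\,\cq(x))^{1/2}$. This proves the claim.

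\smallskip\noindent\textbf{Step 2: Projection.} Here $\E\cq=\Pi_Hq$ and $\mathrm{Var}\,\cq(x)\lesssim1/(nH^p)$. Hence \eqref{bv} holds, and $\E\|\cq-q\|_1\lesssim n^{-1/2}+(nH^p)^{-1/2}\lesssim\cE_n(1/2)$.

\smallskip\noindent\textbf{Step 3: Tilting.} Let $\kappa=(\rho-\rho_\star)p/(4s)$, $L=\lceil1/\kappa\rceil$ and $\Delta=t(\Pi_Hq-\hq)$. Since $t\gamma_n\asymp n^{-2\kappa}(\log n)^{3/2}$, we have $|\Delta|\le2t\gamma_n\le n^{-\kappa}$. Since $t/(nH^p)\to0$, every factor in $W_l$ is positive. The Poisson product formula gives
\[
\E'W_l=e^{l\Delta},\qquad \E'W_l(x)^2=\exp\Big(2l\Delta(x)+\frac{4l^2t^2}{n}\int\Pi_H(x,x')^2q(x')\,dx'\Big)\lesssim n^{CL^2c^2}.
\]
The $a_l$ come from the Taylor polynomial of the logarithm, so $\sum_la_le^{l\Delta}=\Delta+O(|\Delta|^{L+1})$. Therefore $\E'\cq=\Pi_Hq+O(1/n)$. Also $H^p\mathrm{Var}'\,\cq(x)\lesssim H^pt^{-2}n^{CL^2c^2}\lesssim n^{-1+CL^2c^2}$. Choosing $c$ with $CL^2c^2\le1-2\rho$ proves \eqref{bv}. Positivity gives $\E'|W_l|=e^{l\Delta}\le2$, so $\E'\|\cq-q\|_1\lesssim\gamma_n+1/t\lesssim\cE_n(\rho)$.

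\smallskip\noindent\textbf{Step 4: Collisions.} In case (2), $k$ and $\epsilon$ are fixed. In the remaining case $\rho=s/p<1/2$, take $\epsilon=1$ and $k=\lfloor c\log n/\log\log n\rfloor$, where $0<c(p+1)<1-2\rho$. Constants denoted by $C$ in this step do not depend on $k$ or $\epsilon$.

We have $\Gamma q-q=(I-\mathsf M)(\Pi_Hq-q)$. By \eqref{proj}, the kernel of $(I-\mathsf M)\Pi_H$ is bounded by $CJ^{-1}H^{-p}$ and vanishes between distinct cubes of side $H$. The kernel of $\mathsf M$ is nonnegative. Hence
\[
\|\Gamma q-q\|_\infty\le Cn^{-\rho},\qquad\int\Gamma(x,x')^-dx'\le\frac CJ,\qquad\int\Gamma(x,x')^2dx'\le\frac{CJ^p}{H^p}.
\]
Put $\Delta=(\Gamma q-\hq)/\hg$, so that $k\|\Delta\|_\infty\le2k\gamma_n/\epsilon\to0$. The blocks are independent and $\E'G_l=\hg(1+\Delta)$. Thus
\[
\E'\cq=\hq+\frac{\hg}{k}\big((1+\Delta)^k-1\big),\qquad|\E'\cq-\Gamma q|\le\frac{Ck}{\epsilon}(\Gamma q-\hq)^2 .
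\]
The bias in \eqref{bv} is therefore at most $Cn^{-\rho}+Ck\epsilon^{-1}n^{-2\rho_\star}$. This is $O(n^{-\rho})$, because $\rho\le\rho_2=2\rho_\star$ and the inequality is strict when $\rho=s/p$.

Since $nH^p\le1$, we have $\E'G_l^2\le CkJ^p/(nH^p)$. As $\hg\ge\epsilon$,
\[
H^p\,\mathrm{Var}'\,\cq(x)\le H^p\,\E'W(x)^2\le H^p\Big(\frac{CkJ^p}{\epsilon^2nH^p}\Big)^k .
\]
In case (2), this has order $n^{(k-1)\rho p/s-k}$, which is at most $n^{-2\rho}$ exactly when $\rho\le\rho_k$. When $\rho=s/p$, it is at most $n^{-1}(Ck^{p+1})^k=n^{-1+c(p+1)+o(1)}\le n^{-2\rho}$. This proves \eqref{bv}.

Finally, the choice of $J$ gives
\[
\E'|G_l(x)|\le\epsilon+\Gamma q(x)+2\int\Gamma(x,x')^-q(x')\,dx'\le\hg(x)\big(1+\Delta(x)+C\epsilon/k\big).
\]
Hence $\E'\|W\|_1\le e^{k\|\Delta\|_\infty+C\epsilon}\int\hg\le\int q+C'\epsilon$ for large $n$. Now use
\[
\cq-(1-1/k)q=(1-1/k)(\hq-q)+(W-\epsilon)/k .
\]
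This proves (2). When $\rho=s/p$, it gives $\E'\|\cq-q\|_1\lesssim\gamma_n+1/k\lesssim\cE_n(\rho)$. \qed

\medskip\noindent\textbf{The hard distributions.} We choose a base law $\PP^0$ and a function $\chi$ of the label.
\begin{itemize}
\item If $\alpha\le\beta$, take any $\PP^0$ as in Theorem \ref{T:stair}(2), and $\chi\equiv1$. The default choice has uniform features and $\eta\equiv1$.
\item If $\beta<\alpha$, take uniform features, $\eta\equiv3/4$, $\chi(1)=1/3$ and $\chi(-1)=-1$.
\end{itemize}
Let $\nu^0$ be the measure $\nu$ of $\PP^0$, and put $a=\nu^0(\X)=1-2R^\star>0$. Fix $\delta\in(0,1/16]$ and a smooth $\psi:\mathbb R^p\to[0,1]$ with compact support in $(0,1)^p$ and $\int\psi\ge1-\delta a/r$. For a large constant $A$ and a small constant $c$, put
\[
\tau=An^{-\rho},\qquad K=\lfloor(c/\tau)^{1/s}\rfloor^p,\qquad\mu=n/K\asymp n^{1-\rho p/s}.
\]
Let $Q_1,\dots,Q_K$ be the grid with $K$ cubes. Let $\psi_j$ be $\psi$ with its argument rescaled to $Q_j$, and put $\phi_j(x,y)=\chi(y)\psi_j(x)$. For $\theta\in\{-1,1\}^K$, define
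\[
d\PP_\theta=Z_\theta^{-1}\Big(1+\tau\sum_j\theta_j\phi_j\Big)d\PP^0,\qquad Z_\theta=1+\tau\sum_j\theta_j\PP^0(\phi_j)\in[1-\tau,1+\tau].
\]
Write $\Psi_\theta=\sum_j\theta_j\psi_j$. In the first case, the feature density is multiplied by $(1+\tau\Psi_\theta)/Z_\theta$ and $\eta$ is unchanged. In the second, the features stay uniform and $\eta=3/4+\tau\Psi_\theta/4$. Since $\|\tau\Psi_\theta\|_{C^s}\le c\|\psi\|_{C^s}$, all $\PP_\theta$ belong to $\cP$ when $c$ is small and $n$ is large. In both cases $f^\star$ does not depend on $\theta$, and
\begin{equation}\label{nutheta}
d\nu_\theta=Z_\theta^{-1}(1+\tau\Psi_\theta)\,d\nu^0,\qquad\|\nu_\theta-\nu^0\|\le4\tau .
\end{equation}

Draw $\theta$ uniformly. Given $\theta$, draw an infinite i.i.d.\ sequence $(X_i,Y_i)$ from $\PP_\theta$ and an independent $N\sim\mathrm{Poisson}(2nZ_\theta)$. The generator sees the first $n$ observations. Let $\Xi$ be the first $N$, and let $N_j$ count those in $Q_j$. Then $n\le N\le3n$ with probability tending to one. Given $\theta$, each $N_j$ is Poisson with mean at most $4r\mu$.

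The likelihood of $\Xi$ is proportional to $e^{-2nZ_\theta}\prod_{i\le N}(1+\tau\sum_j\theta_j\phi_j(X_i,Y_i))$, which factorizes over $j$. Given $\Xi$, the signs $\theta_j$ are therefore independent, with means $\tau S_j$, where
\begin{equation}\label{post}
S_j=\frac{\tanh(\tau\ell_j)}{\tau},\qquad\ell_j=\sum_{i\le N}\frac{\operatorname{artanh}(\tau\phi_j(X_i,Y_i))}{\tau}-2n\PP^0(\phi_j).
\end{equation}
For $\tau\le1/2$, we have $|S_j|\le|\ell_j|\le(1+\tau)N_j+2r\mu$. Finally, put
\[
z_j=\tnu(Q_j),\qquad T=\sum_jz_j,\qquad w_j=\nu^0(Q_j)/a,\qquad e=z-Tw .
\]

\begin{lemma}\label{L:key}
Let $\tnu$ be a finite signed measure computed from the first $n$ observations and independent randomness. Suppose that \eqref{star} holds under every $\PP_\theta$, with a bound $b=O(n^{-\rho})$ that does not depend on $A$. There are $A$ and $t=t_n$ such that, for large $n$ and with probability at least $1-3\delta$,
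\begin{equation}\label{key}
T>0\qquad\text{and}\qquad\langle\overline S,e\rangle\ge(1-8\delta)T,
\end{equation}
where $\overline S_j$ is $S_j$ clipped to $[-t,t]$. One can take $t\asymp1/\cE_n(\rho)$ if $\rho_\star<\rho\le\min\{s/p,1/2\}$. One can take $t=k+o(1)$ if $s<p/2$, $k\ge1$ and $\rho_{k+1}<\rho\le1/2$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L:key}.}

\smallskip\noindent\textbf{Step 1: Two tests.} For $\sigma\in\{-1,1\}^K$, let $u_\sigma=\sum_j\sigma_j1_{Q_j}-\langle\sigma,w\rangle$. Then $\tnu(u_\sigma)=\langle\sigma,e\rangle$ and $\nu^0(u_\sigma)=0$. Put $w_j'=\nu^0(\psi_j)/a$, so that $1-\delta\le\sum_jw'_j\le1$ and $\|w'\|_2^2\le r/(aK)\to0$. By \eqref{nutheta},
\[
\nu_\theta(u_\sigma)=\frac{a\tau}{Z_\theta}\Big(\sum_j\sigma_j\theta_jw_j'-\langle\sigma,w\rangle\langle\theta,w'\rangle\Big).
\]
Take $\sigma$ uniform and independent of everything else. Both $\langle\theta,w'\rangle$ and $\sum_j\sigma_j\theta_jw'_j$ tend to zero in probability. Hence the tests
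\[
u'=\tfrac13\big(u_\theta-(1-3\delta)\tau\big),\qquad u''=\tfrac13\big(u_\sigma+2\delta^2\tau\big)
\]
take values in $[-1,1]$ and have $\nu_\theta$-integral at least $a\delta^2\tau/3$ with probability tending to one. Apply Lemma \ref{L:round} conditionally on $(\theta,\sigma)$. For a sufficiently large $A$, it gives
\begin{equation}\label{tests}
\Pr\big(\langle\theta,e\rangle\le(1-3\delta)\tau T\big)\le\frac\delta{11},\qquad\Pr\big(\langle\sigma,e\rangle\le-2\delta^2\tau T\big)\le\frac\delta{11}.
\end{equation}

\noindent\textbf{Step 2: The output must be spread out.} By symmetry and the Paley--Zygmund inequality, $\Pr(\langle\sigma,e\rangle\le-\|e\|_2/2\mid\tnu)\ge3/32$. The second bound in \eqref{tests} therefore implies that, with probability at least $1-\delta$,
\begin{equation}\label{spread}
\|e\|_2<4\delta^2\tau T .
\end{equation}
In particular, $T>0$ on this event.

\smallskip\noindent\textbf{Step 3: The output must follow the posterior.} On $\{N\ge n\}$, the vector $e$ is determined by $\Xi$ and the independent randomness. Given these, $\langle\theta-\tau S,e\rangle$ has mean zero and variance at most $\|e\|_2^2$. It exceeds $\|e\|_2/\delta$ with probability at most $\delta^2$. Combine this with the first bound in \eqref{tests}. With probability at least $1-2\delta$, both \eqref{spread} and $\langle S,e\rangle\ge(1-7\delta)T$ hold.

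\smallskip\noindent\textbf{Step 4: Clipping.} It remains to show that $\tau\|S-\overline S\|_2\le1$ with probability at least $1-\delta$. Indeed, \eqref{spread} then gives $|\langle S-\overline S,e\rangle|\le4\delta^2T\le\delta T$.

Given $\theta$, the variable $\ell_j$ is a shifted Poisson sum with jumps bounded by $2$, variance at most $16r\mu$, and mean $O(\mu\tau)$. Because $\rho>\rho_\star$, this mean is $o(\sqrt\mu)$. There are four cases.
\begin{itemize}
\item Let $\rho<\min\{s/p,1/2\}$. Then $\mu$ grows polynomially. By Bernstein's inequality and a union bound, $\max_j|\ell_j|\le C\sqrt{\mu\log n}$ with probability tending to one. Take this value for $t$.
\item Let $\rho=1/2\le s/p$. Then $\mu\gtrsim1$ and $\E\ell_j^4\lesssim\mu^2$. Since $(S_j-\overline S_j)^2\le\ell_j^4/t^2$, we get $\tau^2\E\|S-\overline S\|_2^2\lesssim\mu/t^2$. Take $t=C\sqrt\mu$ with $C$ large and use Markov's inequality.
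\item Let $\rho=s/p<1/2$. Then $\mu\asymp1$. The bound $\Pr(N_j\ge i)\le(4r\mu)^i/i!$ shows that $\max_jN_j\le2\log n/\log\log n$ with probability tending to one. Take $t=3\log n/\log\log n$.
\item Let $\rho>\rho_{k+1}$. Then $\mu\to0$. Take $t=(1+\tau)k+2r\mu$, so that
\[
(S_j-\overline S_j)^2\le4\big((N_j-k)^+\big)^2\le4N_j(N_j-1)\cdots(N_j-k).
\]
The Poisson factorial moments give
\[
\tau^2\E\|S-\overline S\|_2^2\le4\tau^2K(4r\mu)^{k+1}\asymp n^{k+1-\rho(2+kp/s)}.
\]
This tends to zero exactly when $\rho>\rho_{k+1}$. \qed
\end{itemize}

\section{Proof of Theorems}

In both lower bounds, the supremum over $\PP$ is at least the average over $\theta$.

\medskip\noindent\textbf{Proof of Theorem \ref{T:rate}.} Apply Lemma \ref{L:key} with $\delta=1/16$. On the event \eqref{key}, we have $T\le2t\|e\|_1$. For $\lambda\ge0$, put $d=\|aw-\lambda z\|_1$. Summing coordinates gives $|a-\lambda T|\le d$. Since $\lambda e=(\lambda z-aw)+(a-\lambda T)w$, we have $\lambda\|e\|_1\le2d$. Therefore $a-d\le\lambda T\le4td$. By Lemma \ref{L:dual} and \eqref{nutheta}, with probability at least $13/16$,
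\begin{equation}\label{general}
\oU\ge\inf_{\lambda\ge0}\sum_j|\nu_\theta(Q_j)-\lambda z_j|\ge\frac a{1+4t}-4\tau .
\end{equation}
Here $t\asymp1/\cE_n(\rho)\gtrsim1$, and $\tau t\to0$ because $\rho>\rho_\star$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{T:stair}.} The derivation of \eqref{general} also applies with $t=k+o(1)$. When $\beta<\alpha$, we have $a=1/2$, so $\liminf_n\cU_n\ge\frac{13}{16}(8k+2)^{-1}\ge1/(12k)$. This is (3). Part (1) is (2) for the default base law. We prove (2), noting that $\TV(\PP_\theta,\PP^0)=O(n^{-\rho})$.

\smallskip\noindent\textbf{Step 1: Mass on occupied cubes.} This step holds for every $k\ge1$. Let $B$ be the union of the cubes with $N_j\ge1$ and $z_j>0$, and put $V=\tnu(B)$. Work on the intersection of \eqref{key} with $\{N\le3n\}$, which has probability at least $1-4\delta$. On it,
\[
\nu_\theta(B)\le\PP_\theta(X\in B)\le3r\mu\le\delta .
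\]
Since $\phi_j\ge0$, formula \eqref{post} shows that $\overline S_j\ge-2r\mu$ for all $j$, and that $\overline S_j\le0$ when $N_j=0$. Thus
\[
(1-8\delta)T\le\langle\overline S,z\rangle-T\langle\overline S,w\rangle\le tV+2r\mu\|z^-\|_1+2r\mu T .
\]
As $t\to k$ and $\mu\to0$, for large $n$ we obtain
\begin{equation}\label{occupied}
(1-9\delta)T\le kV+\delta\|z^-\|_1 .
\end{equation}
For $\lambda\ge0$, put $d=\sum_j|\nu_\theta(Q_j)-\lambda z_j|$. Then
\begin{equation}\label{three}
d\ge\lambda\|z^-\|_1,\qquad d\ge\lambda V-\delta,\qquad d\ge a-3\delta+2\lambda V-\lambda T .
\end{equation}
The first bound uses $\nu_\theta\ge0$, and the second sums over the cubes in $B$. The third adds $\lambda V-\nu_\theta(B)$ to $\nu_\theta(B^c)-\lambda(T-V)$ and uses $\nu_\theta(\X)\ge a-\delta$.

\smallskip\noindent\textbf{Step 2: Worst-case utility.} Suppose that $d\le1$. Then $\lambda T\le1+d\le2$, and \eqref{occupied} gives $\lambda T\le k\lambda V+19\delta$. Since $k\ge2$, \eqref{three} yields
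\[
d\ge a-22\delta-(k-2)\lambda V\ge a-22\delta-(k-2)(d+\delta).
\]
Hence $d\ge(a-(k+20)\delta)/(k-1)$, and this also holds if $d>1$. By Lemma \ref{L:dual}, the same bound holds for $\oU$ with probability at least $1-4\delta$. Let $n\to\infty$ and then $\delta\to0$.

\smallskip\noindent\textbf{Step 3: Total variation.} Let $F=\{(x,y):y\ne f^\star(x)\text{ or }x\in B\}$. Then $\PP_\theta(F)\le R^\star+2\delta$. The synthetic mass of $\{y\ne f^\star(x)\}$ is $(1-T)/2$, and that of $\{y=f^\star(x),x\in B\}$ is at least $V$. Since $T\le1$ and $\|z^-\|_1\le1$, \eqref{occupied} gives
\begin{equation}\label{V}
V\ge(T-10\delta)/k .
\end{equation}
Therefore
\[
\TV(\PP_\theta,\tP)\ge\frac{1-T}2+\frac{T-10\delta}k-R^\star-2\delta\ge\frac1k-R^\star-7\delta .
\]
Again let $n\to\infty$ and then $\delta\to0$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{T:upper}.} By the Leibniz rule, $q_1$ and $q_{-1}$ are bounded in $C^s$, so Lemma \ref{L:est} applies to both. The quantities to be bounded lie in $[0,1]$. The exceptional events thus contribute $O(n^{-2})$, and we omit their indicators.

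Put $m=q_1-q_{-1}$ and $\check m=\cq_1-\cq_{-1}$. By \eqref{release}, $Z(\tR(g)-\tR(f))=\frac12\int(f-g)\check m$. If $\tR(g)\le\tR(f)$, then for every $\lambda\ge0$,
\begin{equation}\label{transfer}
R(g)-R(f)=\frac12\int(f-g)m\le\frac12\int(f-g)(m-\lambda\check m).
\end{equation}
Taking $\lambda=1$ and using \eqref{plug} gives $\E\,U(\F)\lesssim\sqrt v\,n^{-\rho}$. In particular, the resolution is $\rho$.

For (1), put $d=\sum_y\|\cq_y-q_y\|_1$. Since $|x^+-q|+x^-=|x-q|$ for $q\ge0$, the numerator in \eqref{release} is within $L^1$ distance $d$ of the real joint density. Normalization adds at most $d$. Hence $\TV(\PP,\tP)\le d$, and Lemma \ref{L:est}(1) applies.

For (2), put $D_y=\cq_y-(1-1/k)q_y$. Taking $\lambda=k/(k-1)$ in \eqref{transfer} and using Lemma \ref{L:est}(2) gives
\[
\E\,\oU\le\frac k{k-1}\sum_y\E\|D_y\|_1+o(1)\le\frac1{k-1}+C\epsilon .
\]
Let $\xi=\sum_y\int D_y^-$ and $\zeta=|\sum_y\int\cq_y-1|$. By \eqref{plug} with $f\equiv1$, we have $\E\zeta\to0$ and $\E\int D_y=k^{-1}\int q_y+o(1)$. Since $2D_y^-=|D_y|-D_y$, it follows that $\E\xi\le C\epsilon$. Also $Z\le1+\zeta+2\xi$. The integral of the minimum of the real and synthetic densities therefore satisfies
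\[
1-\TV(\PP,\tP)\ge\frac{\sum_y\int\min\{(1-1/k)q_y,\cq_y^{\,+}\}}{\max\{1,Z\}}\ge\frac{(1-1/k-\xi)^+}{1+\zeta+2\xi}\ge1-\frac1k-\zeta-3\xi .
\]
Take expectations and rescale $\epsilon$. \qed

\section{Proof of Corollaries}

\noindent\textbf{Proof of Corollary \ref{C:front}.} Resolution $\rho$ implies every smaller resolution. For (1), apply Theorem \ref{T:rate} at an exponent slightly above $\rho_\star$. For (2), when $\rho\le s/p$, use Theorems \ref{T:rate} and \ref{T:upper}(1), and note that $\cE_n(\rho)\to0$ unless $\rho=s/p=1/2$. When $\rho>s/p$, \eqref{rhok} gives $\rho>\rho_{k+1}$ for some $k\ge2$, and Theorem \ref{T:stair} applies. In (3), the lower bounds are Theorem \ref{T:stair}(1). The upper bounds are Theorem \ref{T:upper}(2) when $\rho\le\rho_2$. When $\rho>\rho_2$, we have $k=2$, and they follow from Example \ref{Ex} and $\oU\le1$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{C:sobolev}.} Enlarging the class preserves the lower bounds. By the Leibniz rule and the Cauchy--Schwarz inequality, $q=q_y$ is bounded in $W^{s,1}$. The operator $\Pi_H$ reproduces polynomials of degree less than $s$ and is uniformly bounded on $L^1$ and $L^\infty$. The Bramble--Hilbert lemma \citep[Lemma 4.3.8]{brenner2008}, applied on each cube, thus gives $\|\Pi_Hq-q\|_1\lesssim H^s$. For $|f|\le1$,
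\[
\mathrm{Var}\int f\cq=\frac2n\int(\Pi_Hf)^2q\lesssim\frac1n,\qquad\E\|\cq-\Pi_Hq\|_2^2=\frac2n\iint\Pi_H(x,x')^2q(x')\,dx\,dx'\lesssim\frac1{nH^p}.
\]
Conclude as in the proof of Theorem \ref{T:upper}(1). \qed

\medskip\noindent\textbf{Proof of Corollary \ref{C:copy}.} The real probability of $\mathcal N$ is at most $rn(2n^{-\rho/s}\log n)^p\to0$. Inequality \eqref{V} holds for every $k\ge1$ with probability at least $1-4\delta$. In it, $T=1-2\tR(f^\star)$ and $V\le\tP(X\in B)$. For large $n$, every cube that contains a training feature lies in $\mathcal N$. Every other cube of $B$ contains one of $X_{n+1},\dots,X_{3n}$. Given $\theta$, these points are independent of $\tP$, so their cubes have expected synthetic mass at most $2r\mu\to0$. Use Markov's inequality, take $\delta$ small, and fix a value of $\theta$ that does at least as well as the average. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{C:density}.} For the lower bounds, take $\alpha=\beta=s$ and the default base law, so that $a=1$ and $\nu_\theta$ is the law of $X$. Put $\tnu=\widehat\PP$. Markov's inequality gives \eqref{star}, so Lemma \ref{L:key} applies. With $\lambda=1$, we have $d=\sum_j|\nu_\theta(Q_j)-z_j|\le2\TV(\widehat\PP,\PP)$. The second inequality in \eqref{general} gives the order $\cE_n(\rho)$.

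Now let $\rho>\rho_{k+1}$. With probability tending to one, $|T-1|\le\delta$. If $d\le2$, then \eqref{occupied} and the first bound in \eqref{three} give $kV\ge1-12\delta$. The third bound then gives $d\ge2/k-28\delta$, which also holds if $d>2$. Let $n\to\infty$ and then $\delta\to0$.

For $k=1$, the empirical distribution attains the bound. In the other cases, output the estimate $\cq$ of Lemma \ref{L:est}, replaced by zero if $N>n$ or $\|\cq\|_1>n$. Since $\E[1_\Omega\|\cq\|_1]=O(1)$ and $\Pr(\Omega^c)=O(n^{-2})$, the replacement and the event $\Omega^c$ add $O(1/n)$ to each expected error. The constraint follows from \eqref{plug}, applied to $f=2\cdot1_B-1$ and $f\equiv1$. The error bounds follow from Lemma \ref{L:est} and $\|\cq-q\|_1\le\|\cq-(1-1/k)q\|_1+1/k$. \qed

\end{document}
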